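# On a short proof of sign recovery by thresholded LASSO and thresholded basis pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the linear model $Y=X\beta^*+\varepsilon$, with a fixed design of full row rank in general position, Tardivel and Bogdan [13] obtained the following result.

**Whatever the tuning parameter, thresholding the LASSO or basis pursuit can return the sign of a large multiple of $\beta^*$ exactly when $\beta^*$ is the only solution of $X\gamma=X\beta^*$ with least $l^1$ norm.**

We give a short, self-contained proof. The estimator is supported on $n$ linearly independent columns, so it lies within a bounded distance of one of finitely many noiseless solutions. A single comparison of $l^1$ norms shows which one. The proof needs no subsequences, no duality and no null space characterization. It also gives an explicit threshold and an explicit signal strength.

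**Keywords:** Basic solution, Basis pursuit, Identifiability, LASSO, Sign recovery, Thresholding.

## 1 Introduction

We observe
$$Y=X\beta^*+\varepsilon, \tag{1}$$
where $X=(X_1|\dots|X_p)$ is an $n\times p$ matrix with $n\le p$, and we wish to find $\operatorname{sign}(\beta^*)\in\{-1,0,1\}^p$. The estimator is either the LASSO [15], which for $\lambda>0$ solves
$$\text{minimize }\ \tfrac12\|Y-X\beta\|_2^2+\lambda\|\beta\|_1, \tag{2}$$
or its constrained version, which for $R\ge0$ solves
$$\text{minimize }\ \|\beta\|_1\ \text{ subject to }\ \|Y-X\beta\|_2^2\le R. \tag{3}$$
The case $R=0$ is basis pursuit [2]. *Thresholding at level* $\tau\ge0$ sets to zero the components whose absolute value is at most $\tau$.

Without thresholding, reliable sign recovery by the LASSO requires the irrepresentable condition [17, 19]. Thresholded basis pursuit was studied under a restricted isometry assumption by Saligrama and Zhao [12], and under a null space property by Descloux and Sardy [5]. Tardivel and Bogdan [13, Theorem 3] found that, for large signals, the exact condition is the following one.

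**Definition 1 (Identifiability).** *A vector $b\in\mathbb R^p$ is* minimal *if $\|b\|_1\le\|\gamma\|_1$ for every $\gamma$ such that $X\gamma=Xb$. It is* identifiable *if, moreover, the inequality is strict whenever $\gamma\ne b$.*

Their theorem has since been extended to more general sequences of signals [14], to corrupted observations [4] and to polyhedral gauges [8].

The shortest earlier proof known to us is the one in [13]. It has three ingredients:

1. uniqueness of the minimizers, which is deferred to supplementary material;
2. convergence of the rescaled estimator, obtained in the spirit of [1] by solving an auxiliary basis pursuit problem for the noise, extracting subsequences and identifying their limits;
3. the fact that identifiability depends only on the sign, deduced from a null space characterization quoted from [3].

Our observation is that an elementary proof of the first ingredient already yields a fact which makes the other two unnecessary: a minimal vector uses linearly independent columns (Lemma 1). The second ingredient is then replaced by the single inequality (9). The third is replaced by the remark that an invertible linear system has only one solution.

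The tools are classical. The finiteness of the set of basic solutions and the stability of optimal bases belong to linear programming; see [9] for a statistical use. The closest argument we know is that of Saligrama and Zhao [12, Lemma 3.3 and Section 4], who also express the error of basis pursuit through an optimal basis. They need a restricted isometry estimate to show that this basis contains the true support, whereas here this follows from (9).

Error bounds that are linear in the noise are also known. They have been obtained from dual certificates [18], from sharp minima [6] and from the stability theory of polyhedral problems [10, 11]. We use none of these results. What we contribute is the short route to the theorem.

### 1.1 Organization of the article

Section 2 states the theorem of [13] with explicit constants and gives an example. Section 3, which is not needed for that theorem, covers its later version [14]. All proofs are in the appendix.

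### 1.2 Notations and assumptions

Throughout, $\operatorname{rank}(X)=n$ and $X$ is in *general position* [16]. This means that any $n+1$ or fewer points $s_iX_i$, with distinct indices $i$ and signs $s_i=\pm1$, are affinely independent. Problems (2) and (3) have solutions because the $l^1$ norm is coercive.

- We write $\operatorname{supp}(b):=\{i\mid b_i\ne0\}$, and $X_I$ for the matrix with columns $(X_i)_{i\in I}$.
- A *basis* is a set $I$ of $n$ indices such that $X_I$ is invertible.
- For a basis $I$ and $y\in\mathbb R^n$, the vector $L_Iy\in\mathbb R^p$ equals $X_I^{-1}y$ on $I$ and $0$ elsewhere. It is linear in $y$, and it is the only solution of $X\beta=y$ supported in $I$.
- We denote by $\kappa$ the largest operator norm of the finitely many maps $L_I$, so that $\|L_Iy\|_1\le\kappa\|y\|_2$ for every basis $I$ and every $y$.
- We set $\rho:=2\lambda\kappa$ for problem (2) and $\rho:=\sqrt R$ for problem (3).

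## 2 Thresholding recovers the sign exactly under identifiability

As in [13], the signal is amplified by a factor $k>0$:
$$Y^k=X(k\beta^*)+\varepsilon. \tag{4}$$
Let $\hat\beta^k$ be any solution of (2) or (3) with $Y=Y^k$. Let $\tilde\beta$ be the minimal vector such that $X\tilde\beta=X\beta^*$; Lemma 1 shows that it is unique. Denote by $\mathcal B^-$ and $\mathcal B^+$ the index sets of its negative and positive components, and put $\mathcal B:=\mathcal B^-\cup\mathcal B^+$. With the convention $\min\emptyset=+\infty$, define
$$m:=\min_{i\in\mathcal B}|\tilde\beta_i|,\qquad 
\delta:=\min\left\{\|L_IX\beta^*\|_1-\|\tilde\beta\|_1\ \middle|\ I\text{ is a basis and }L_IX\beta^*\ne\tilde\beta\right\}.$$
Both are minima of finitely many positive numbers, so both are positive.

**Theorem 1.** *Let $\beta^*\in\mathbb R^p$, $\varepsilon\in\mathbb R^n$ and the parameter $\lambda>0$ or $R\ge0$ be arbitrary, and let $\tau\ge\kappa(\|\varepsilon\|_2+\rho)$.*

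**Error bound:** *If $k\delta>2\tau$, then*
$$\|\hat\beta^k-k\tilde\beta\|_1\le\tau. \tag{5}$$

**Separation property:** *If $k>k_0:=2\tau/\min\{\delta,m\}$, then*
$$\max_{i\in\mathcal B^-}\hat\beta^k_i<-\tau\le\min_{i\notin\mathcal B}\hat\beta^k_i\le\max_{i\notin\mathcal B}\hat\beta^k_i\le\tau<\min_{i\in\mathcal B^+}\hat\beta^k_i, \tag{6}$$
*where terms indexed by an empty set are omitted.*

**Sign recovery:** *The vectors $\tilde\beta$ and $\beta^*$ have the same sign if and only if $\beta^*$ is identifiable.*

**Thresholding:** *If $\beta^*$ is identifiable and $k>k_0$, then $\hat\beta^k$ thresholded at level $\tau$ has the sign of $\beta^*$. If $\beta^*$ is not identifiable, this fails for every $k>0$ and every threshold.*

For problem (3), the second and third statements give Theorem 3 of [13]. The two outer terms of the separation property are misprinted there, and (6) follows the corrected form in [14]. The fourth statement is the equivalence announced in the abstract of [13]. It includes the LASSO with a fixed $\lambda$.

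The threshold need not depend on the noise. If $\tau_k\to\infty$ and $\tau_k/k\to0$, for example $\tau_k=\sqrt k$, then for each $\varepsilon$ the hypotheses hold for all large $k$. Under identifiability, the resulting sign estimator is therefore consistent for any noise distribution.

General position is used only once, in Lemma 1, to exclude a second minimizer $b+tz$. It can thus be replaced by the assumption that every basis pursuit problem with matrix $X$ has a unique solution.

### 2.1 Example

Take the design of [13, Section 2.2], with $X_1=(2,2)'$, $X_2=(4,2)'$ and $X_3=(-1/3,1/3)'$, and let $\beta^*=(1,0,0)$. The irrepresentable condition fails, since $X_2'X_1/\|X_1\|_2^2=3/2$.

For the bases $\{1,2\}$ and $\{1,3\}$, the vector $L_IX\beta^*$ equals $\beta^*$. For the basis $\{2,3\}$ it equals $(0,2/3,2)$, whose $l^1$ norm is $8/3$. Hence $\beta^*$ is identifiable, with $\delta=5/3$ and $m=1$. Inverting the three matrices $X_I$ gives $\kappa=\sqrt{194}/6<7/3$. Basis pursuit thresholded at $\frac73\|\varepsilon\|_2$ therefore recovers the sign as soon as $k>\frac{14}3\|\varepsilon\|_2$.

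## 3 The signal need not grow along a ray

Theorem 2 of [14] replaces $k\beta^*$ by a sequence of vectors with a common sign, whose nonzero components tend to infinity in magnitude with bounded ratios. The next result contains it and requires no condition on the ratios.

**Theorem 2.** *Let $\hat\beta$ solve (2) or (3) in model (1), and let $\tau\ge\kappa(\|\varepsilon\|_2+\rho)$. Then $\|\hat\beta-\tilde\beta\|_1\le\tau$ for every $\beta^*$. Moreover:*

- *If the vector $\operatorname{sign}(\beta^*)$ is identifiable and $|\beta_i^*|>2\tau$ for all $i\in\operatorname{supp}(\beta^*)$, then $\tilde\beta=\beta^*$ and $\hat\beta$ satisfies (6).*
- *If $\operatorname{sign}(\beta^*)$ is not identifiable, then $\operatorname{sign}(\hat\beta_i)\ne\operatorname{sign}(\beta^*_i)$ for some $i\in\operatorname{supp}(\beta^*)$.*

## 4 Conclusion

Sign recovery by thresholding comes down to a comparison between finitely many bases. A wrong basis costs at least $k\delta$ in $l^1$ norm, while the noise and the regularization together can compensate for at most $2\tau$. The constants $\kappa$ and $\delta$ are explicit, but they are worst cases over all bases. We do not propose them as a practical way to select the threshold for large designs.

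## 5 Appendix

### 5.1 Main ideas of the proofs

**Theorem 1:** By Lemma 1, $\hat\beta^k=kL_IX\beta^*+v$ for some basis $I$, where $v$ is bounded. Replacing $L_IX\beta^*$ by $\tilde\beta$ leaves the fit unchanged. For large $k$ it would lower the $l^1$ norm, unless the two vectors are equal. Lemma 2 serves only to rule out every threshold when $\beta^*$ is not identifiable.

**Theorem 2:** The bound (5) is a local Lipschitz estimate with the same constant at every point, so it can be chained along a segment.

### 5.2 Proofs

Every solution of (2) or (3) is minimal, since a vector with the same fit and a smaller $l^1$ norm would be strictly better.

The first lemma is known. Its proof combines a textbook perturbation argument [7, Theorem 3.1] with the reduction to $n+1$ columns used in [16].

**Lemma 1.** *Every minimal vector $b$ is supported in a basis and is identifiable.*

**Proof:** Put $s:=\operatorname{sign}(b)$ and suppose that the columns indexed by $\operatorname{supp}(b)$ are linearly dependent. Then some $n+1$ or fewer of them are dependent. So $Xz=0$ for some $z\neq0$ with at most $n+1$ nonzero components, all in $\operatorname{supp}(b)$. For small $|t|$,
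$$\|b+tz\|_1=\|b\|_1+t\sum_i s_iz_i,$$
and minimality forces $\sum_i s_iz_i=0$. Since also $\sum_i(s_iz_i)(s_iX_i)=Xz=0$, the points $s_iX_i$ with $i\in\operatorname{supp}(z)$ are affinely dependent. This contradicts general position. The columns are therefore independent, and $\operatorname{supp}(b)$ extends to a basis because $\operatorname{rank}(X)=n$.

Now let $X\gamma=Xb$ and $\|\gamma\|_1\le\|b\|_1$. Then
$$\|b\|_1\le\left\|\tfrac12(b+\gamma)\right\|_1\le\tfrac12(\|b\|_1+\|\gamma\|_1)\le\|b\|_1.$$
Hence the midpoint is minimal, and $|b_i+\gamma_i|=|b_i|+|\gamma_i|$ for all $i$. A basis supporting the midpoint thus supports both $b$ and $\gamma$, and $X\gamma=Xb$ gives $\gamma=b$. □

**Proof of Theorem 1, first three statements:** The residual $r:=Y^k-X\hat\beta^k$ satisfies
$$\|r\|_2\le\rho. \tag{7}$$
For problem (3), this is the constraint. For problem (2), take any basis $J$ and compare $\hat\beta^k$ with $\hat\beta^k+L_Jr$, whose residual is zero. This gives $\frac12\|r\|_2^2\le\lambda\|L_Jr\|_1\le\lambda\kappa\|r\|_2$, and (7) follows.

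*Error bound.* By Lemma 1, $\hat\beta^k$ is supported in a basis $I$. Since $X\hat\beta^k=kX\beta^*+\varepsilon-r$, we have
$$\hat\beta^k=kL_IX\beta^*+v,\qquad\text{where } v:=L_I(\varepsilon-r)\text{ satisfies }\|v\|_1\le\tau. \tag{8}$$
The vector $k\tilde\beta+v$ has the same image under $X$ as the minimal vector $\hat\beta^k$. Therefore
$$k\|L_IX\beta^*\|_1-\tau\ \le\ \|\hat\beta^k\|_1\ \le\ \|k\tilde\beta+v\|_1\ \le\ k\|\tilde\beta\|_1+\tau. \tag{9}$$
So $\|L_IX\beta^*\|_1-\|\tilde\beta\|_1\le2\tau/k<\delta$. By the definition of $\delta$, this means that $L_IX\beta^*=\tilde\beta$, and (8) gives (5).

*Separation property.* The components of $k\tilde\beta$ are below $-2\tau$ on $\mathcal B^-$, zero outside $\mathcal B$, and above $2\tau$ on $\mathcal B^+$. By (5), those of $\hat\beta^k$ differ from them by at most $\tau$. This is (6).

*Sign recovery.* If $\beta^*$ is identifiable, then $\tilde\beta=\beta^*$. Conversely, if the signs agree, then a basis supporting $\tilde\beta$ also supports $\beta^*$. Since $X\beta^*=X\tilde\beta$, we get $\beta^*=\tilde\beta$, which is identifiable by Lemma 1. □

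This completes the proof of Theorem 3 of [13]. For the statement on arbitrary thresholds we use another standard fact, a slightly stronger form of [13, Proposition 1].

**Lemma 2.** *If $b$ is minimal and $\operatorname{sign}(b_i)=\operatorname{sign}(\beta_i)$ for all $i\in\operatorname{supp}(\beta)$, then $\beta$ is identifiable.*

**Proof:** For small $t>0$ we have $\|b-t\beta\|_1=\|b\|_1-t\|\beta\|_1$. If $X\gamma=X\beta$, the minimality of $b$ gives
$$\|b\|_1\le\|b-t\beta+t\gamma\|_1\le\|b\|_1-t\|\beta\|_1+t\|\gamma\|_1.$$
So $\|\beta\|_1\le\|\gamma\|_1$. Thus $\beta$ is minimal, and it is identifiable by Lemma 1. □

**Proof of Theorem 1, last statement:** If $\beta^*$ is identifiable, then $\tilde\beta=\beta^*$, and (6) shows that thresholding at $\tau$ gives $\operatorname{sign}(\beta^*)$. Conversely, suppose that some threshold gives $\operatorname{sign}(\beta^*)$ for some $k>0$. Then $\hat\beta^k$ and $\beta^*$ have the same signs on $\operatorname{supp}(\beta^*)$, and Lemma 2 with $b=\hat\beta^k$ shows that $\beta^*$ is identifiable. □

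**Proof of Theorem 2:** Let $\Delta(y)$ denote the unique minimal vector with image $y\in\mathbb R^n$. Apply (5) to problem (3) with $k=1$, $R=0$, signal $\Delta(y)$, noise $e$ and threshold $\kappa\|e\|_2$. It shows that, for every $y$,
$$\|\Delta(y+e)-\Delta(y)\|_1\le\kappa\|e\|_2 \tag{10}$$
for all sufficiently small $e$.

We extend (10) to all $e$ by moving along a segment, as in [11, Theorem 2.1]. Fix $y$ and $e$, and put $f(t):=\Delta(y+te)$ and $C:=\kappa\|e\|_2$. The set
$$T:=\{t\in[0,1]\mid\|f(t)-f(0)\|_1\le Ct\}$$
contains $0$; let $t_0:=\sup T$. The local estimate at $y+t_0e$ gives $\|f(t)-f(t_0)\|_1\le C|t-t_0|$ for all $t$ near $t_0$. Choosing such a $t$ in $T$, the triangle inequality shows that $t_0\in T$. If $t_0<1$, it also shows that slightly larger values of $t$ lie in $T$, which is impossible. Hence $1\in T$, which is (10).

Now take $y=X\beta^*$ and $e=X\hat\beta-X\beta^*$. Then $\Delta(y)=\tilde\beta$ and $\Delta(y+e)=\hat\beta$, while $\|e\|_2\le\|\varepsilon\|_2+\rho$ by (7). Thus $\|\hat\beta-\tilde\beta\|_1\le\tau$.

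If $\operatorname{sign}(\beta^*)$ is identifiable, Lemma 2 with $b=\operatorname{sign}(\beta^*)$ and $\beta=\beta^*$ gives $\tilde\beta=\beta^*$. Then (6) follows from the error bound as before. The last assertion is the contrapositive of Lemma 2 with $b=\hat\beta$ and $\beta=\operatorname{sign}(\beta^*)$. □
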